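\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}
\title{Minimax regret of look-ahead stopping rules on discounted semi-Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

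{\bf Abstract:} Chen, Guo and Liao obtain an $\varepsilon$-optimal stopping time for a discounted semi-Markov process by truncating value iteration. This paper determines how far their guarantee can be improved by rules that inspect the model only $n$ jumps ahead. Stopping takes place at jump epochs, the cost rates are nonnegative and may be unbounded, the terminal cost lies in $[0,G]$, and the expected discount over one jump is at most $\gamma<1$. With $q=\gamma^n$, the worst-case regret of their rule is exactly $Gq/(1-q)$. The least possible worst-case regret is $Gq/(2-q)$ among hitting rules, and $G\max_{m\ge1}(q+\dots+q^m)/(m+1)$ among deterministic history-dependent rules. Explicit rules attain both values. Among randomized rules it is $G\Pi(q)$, where $\Pi(q)$ is the best constant in a maximal inequality for martingales. We have no closed form for $\Pi$, but we prove that $\Pi(q)/q$ lies in $[1/4,1/2]$, tends to $1/4$ as $q\to0$, and tends to $1/2$ as $q\to1$. The resulting iteration counts are evaluated for a maintenance system.

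\section{Introduction}

An infinite-horizon control problem is often solved by running $n$ steps of value iteration and acting greedily on the result. For a discount factor $\gamma$, the classical analysis of this rolling-horizon policy gives a loss of order $\gamma^n/(1-\gamma)$; see Hern\'andez-Lerma \& Lasserre \cite{HL90}. Scherrer \& Lesner \cite{SL12} reduced the order to $\gamma^n/(1-\gamma^n)$ by using periodic policies. The same order follows for stationary policies from the anchored iteration of Lee \& Ryu \cite{LR23}. In the other direction, Goyal \& Grand-Cl\'ement \cite{GG23} bounded the error in the value function from below, and \cite{LR23} bounded the Bellman residual from below to within a factor $4$. Both lower bounds concern iterations satisfying a span condition. To our knowledge, the exact worst-case loss has not been determined for optimal stopping.

Optimal stopping of semi-Markov processes (SMPs) was studied by Boshuizen \& Gouweleeuw \cite{BG93}. Chen, Guo \& Liao \cite{CGL21} embedded the problem in a semi-Markov decision process, iterated its optimality operator $T$ from zero, and proposed to stop on the set where $T^n0$ equals the terminal cost $g$. Suppose that $g\le G$ and that the cost rate is at most $\beta C$, where $\beta$ is the discount rate. The proof of their Theorem 4.5 bounds the regret of this stopping time, that is, its excess over the optimal cost, by
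\begin{equation}\label{old}
\frac{\gamma^n}{1-\gamma}\,(C+G+1).
\end{equation}
The decision at a state uses only the part of the model that lies within $n$ jumps of it. We ask how much of (\ref{old}) is due to the analysis, how much to the rule, and how much is unavoidable with this information.

Our results are the following, with $q=\gamma^n$. (1). The worst-case regret of the rule of \cite{CGL21} equals $q\min\{C,G/(1-q)\}$, and only one of $C$ and $G$ has to be finite (Theorem \ref{thm-start}). The factor $1/(1-\gamma)$, which is real for decision processes with two actions, is thus absent in stopping problems. (2). No hitting rule with the same look-ahead can guarantee less than $q\min\{C/2,G/(2-q)\}$. The same iteration attains this bound when started from a suitable constant (Theorem \ref{thm-hit}). (3). For $C=\infty$ and $G<\infty$, the minimax regret of deterministic history-dependent rules equals $G\max_m(q+\dots+q^m)/(m+1)$ (Theorem \ref{thm-det}). (4). On the same class, the minimax regret of randomized rules equals $G\Pi(q)$, where $\Pi(q)$ is defined by a martingale problem (Theorem \ref{thm-rand} and Proposition \ref{prop-Pi}). The optimal randomized rule comes from a compactness argument and is not explicit. In every case the answer depends on $\gamma$ and $n$ only through $\gamma^n$, and the hardest models are deterministic paths. The lower bounds do not apply to algorithms that use the whole kernel at once, such as policy iteration.

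Several ideas are borrowed. Planning in blocks of $n$ steps comes from \cite{SL12}. The hard paths are variants of the ski-rental problem; see \cite{KMMO94}. The constant $\Pi(q)$ is a discounted version, with running costs, of the constant $1/e$ in the prophet inequality of Hill \& Kertz \cite{HK83}; for discounted independent rewards see \cite{KP26}. Lemma \ref{lem-bayes} uses martingale duality for stopping \cite{R02,J07} with a partial relaxation of information, as in \cite{BSS10}.

Section 2 defines the model and the look-ahead rules. Sections 3, 4 and 5 treat hitting rules, deterministic rules and randomized rules in turn. Section 6 converts the results into iteration counts and applies them to the maintenance system of \cite{CGL21}.

\section{The optimal stopping model with look-ahead}

The discount rate $\beta>0$ is fixed throughout. A \emph{model} consists of a state space $S\subseteq\N=\{0,1,\dots\}$, a semi-Markov kernel $Q(t,j|i)$ on $S$, a cost rate $c:S\to[0,\infty)$ and a terminal cost $g:S\to[0,\infty)$. Let $0=S_0<S_1<\cdots$ be the jump epochs, and let $X_k$ be the state occupied during $[S_k,S_{k+1})$. As in \cite{CGL21}, a stopping time $\tau$ counts jumps and takes values in $\N\cup\{\infty\}$. Its cost is
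$$
V^\tau(i)=\E_i\Big[\sum_{k<\tau}c(X_k)\int_{S_k}^{S_{k+1}}e^{-\beta t}\,dt+\one_{\{\tau<\infty\}}e^{-\beta S_\tau}g(X_\tau)\Big],
$$
and $V^*=\inf_\tau V^\tau$. Put
$$
K(i,j)=\int_0^\infty e^{-\beta t}Q(dt,j|i),\qquad \kappa(i)=\sum_jK(i,j),\qquad r(i)=\frac{c(i)(1-\kappa(i))}{\beta}.
$$
The optimality operator is $Tf=\min\{g,\,r+Kf\}$.

\begin{ass}\label{ass}
The constants $\gamma\in(0,1)$ and $G,C\in(0,\infty]$ are given, with $\bar V:=\min\{C,G\}<\infty$. The model satisfies
$$
\kappa(i)\le\gamma,\qquad g(i)\le G,\qquad c(i)\le\beta C,\qquad i\in S.
$$
\end{ass}

We denote the class of these models by $\cM(G,C)$. The regularity condition of \cite{CGL21} is $\PP_i(S_1\le\delta)\le1-\epsilon$ for some $\delta,\epsilon>0$ and all $i$. It implies $\kappa\le1-\epsilon+\epsilon e^{-\beta\delta}$. Conversely, it follows from $\kappa\le\gamma$, because then $\PP_i(S_1\le\delta)\le\gamma e^{\beta\delta}$. Hence \cite[Theorems 4.2 and 4.3]{CGL21} apply: $V^*=TV^*$, and the hitting time of $\{V^*=g\}$ is optimal.

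Stopping at once costs at most $G$ and never stopping costs at most $C$, so $0\le V^*\le\bar V$. The operator $T$ is monotone, $T\bar V\le\bar V$, and $T(f+a)\le Tf+\gamma a$ for constants $a\ge0$.

It is useful to pass to a constant discount. Add an absorbing state $\partial$, and extend every function on $S$, including the constants, by $0$ at $\partial$. Define a Markov chain by $P(i,j)=K(i,j)/\gamma$ and $P(i,\partial)=1-\kappa(i)/\gamma$. For this chain, again denoted by $(X_t)$, put
\begin{equation}\label{Z}
Z_t=\sum_{s<t}\gamma^sr(X_s)+\gamma^tg(X_t),\qquad Z_\infty=\sum_{s\ge0}\gamma^sr(X_s).
\end{equation}
If $\tau$ depends only on the states visited and on independent coin tosses, then $V^\tau(i)=\E_iZ_\tau$. Indeed, both sides give a sequence $i_0,\dots,i_t$ in $S$ the discounted weight $K(i_0,i_1)\cdots K(i_{t-1},i_t)$.

From now on, fix an integer $n\ge1$ and write $q=\gamma^n$.

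\begin{defn}
The \emph{view} $\cB(i)$ from a state $i$ consists of $i$ and of all states $j$ reachable from $i$ in at most $n-1$ jumps, each with its data $c(j)$, $g(j)$ and $Q(\cdot,\cdot|j)$.

A \emph{randomized rule} assigns a probability of stopping to each finite history of states, views and sojourn times, measurably in the sojourn times. The same assignment is used in every model. The rule is \emph{deterministic} if all these probabilities are $0$ or $1$. It is a \emph{hitting rule} if, moreover, they depend only on the current view. The worst-case regret of a rule $\tau$ is
$$
\Reg(\tau)=\sup_{\cM(G,C)}\ \sup_{i\in S}\ \big(V^\tau(i)-V^*(i)\big).
$$
\end{defn}

For a constant $\theta$ and $j\le n$, the number $T^j\theta(i)$ is determined by $\cB(i)$. The same is true of the output of any scheme that starts from constants, applies $T$ at most $n$ times, and combines its iterates state by state. This includes relaxed and anchored iterations with prescribed coefficients.

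All our lower bounds use one kind of model. Given bounded nonnegative sequences $(r_t)$ and $(g_t)$, the corresponding \emph{path model} has $S=\N$ and moves from $t$ to $t+1$ after the constant time $\beta^{-1}\log(1/\gamma)$. Its costs are $c(t)=\beta r_t/(1-\gamma)$ and $g(t)=g_t$, so that $\kappa=\gamma$ and $r(t)=r_t$. Both costs are bounded, as required in \cite[Theorem 4.5]{CGL21}. Two path models whose data agree up to the index $t+n-1$ have the same views at $0,\dots,t$.

\section{The iterative algorithm and optimal hitting rules}

For a constant $\theta\in[0,\bar V]$, let $\tau^\theta$ be the hitting time of the set
$$
S^\theta=\{i\in S:T^n\theta(i)=g(i)\}.
$$
The stopping time of \cite[Theorem 4.5]{CGL21} is $\tau^0$, with $n=N_\varepsilon+2$ in the notation used there. Put
$$
a_\theta=\min\Big\{C,\ \frac{G-q\theta}{1-q}\Big\}\ge\theta.
$$
The rule $\tau^\theta$ makes a new $n$-step plan at every jump, so it may postpone stopping again and again. The first lemma limits the total cost of doing so.

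\begin{lem}\label{lem-late}
Under Assumption \ref{ass}, the cost $W$ of $\tau^\theta$ satisfies $W\le T^n\theta+q(a_\theta-\theta)$.
\end{lem}

\begin{proof}
Write $u_j=T^j\theta$, so that $0\le u_j\le\bar V$. On $S^\theta$ we have $W=g=u_n\le\bar V$. Off $S^\theta$ we have $W=r+KW$ and $r\le u_n\le\bar V$. Hence $W$ is bounded. Also $W\le C$, because $c\le\beta C$ and $g\le C$ on $S^\theta$. Define the finite nonnegative numbers
$$
\Delta=\sup(W-u_n)^+,\qquad e=\max\{\sup W,\bar V\}-\theta.
$$
We prove by induction that
\begin{equation}\label{ind}
W-u_j\le\max\{\gamma^je,\Delta\},\qquad 0\le j\le n.
\end{equation}
This is clear for $j=0$. For $j\ge1$ and $i\in S$ there are three cases.
\begin{itemize}
\item If $u_j(i)=g(i)$, then $u_j(i)\ge u_n(i)$, and so $W(i)-u_j(i)\le\Delta$.
\item If $i\in S^\theta$, then $W(i)=T^ju_{n-j}(i)\le T^j\bar V(i)\le u_j(i)+\gamma^je$.
\item Otherwise $W(i)-u_j(i)=K(W-u_{j-1})(i)\le\gamma\max\{\gamma^{j-1}e,\Delta\}$.
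\end{itemize}
This proves (\ref{ind}). Now $W-u_n$ vanishes on $S^\theta$ and equals $K(W-u_{n-1})$ elsewhere. Thus $\Delta\le\max\{qe,\gamma\Delta\}$, which gives $\Delta\le qe$. Since $u_n\le G$, it follows that $\theta+e\le\min\{C,G+qe\}$. This says that $\theta+e\le a_\theta$.
\end{proof}

The rule can also err by stopping too early. The next theorem shows that only the larger of the two errors counts.

\begin{thm}\label{thm-start}
On the class $\cM(G,C)$ of Assumption \ref{ass}, for every $\theta\in[0,\bar V]$,
$$
\Reg(\tau^\theta)=q\max\{\theta,\ a_\theta-\theta\}.
$$
In particular, the rule of \cite{CGL21} has $\Reg(\tau^0)=q\min\{C,\ G/(1-q)\}$.
\end{thm}

\begin{proof}
Let $W$ be the cost of $\tau^\theta$, and let $\phi=W-V^*$, a bounded nonnegative function. On $S^\theta$,
$$
\phi=T^n\theta-T^nV^*\le T^n\theta-T^n0\le q\theta.
$$
On $\{V^*=g\}$, Lemma \ref{lem-late} gives $\phi=W-g\le W-T^n\theta\le q(a_\theta-\theta)$. At all other states $\phi=K\phi\le\gamma\sup\phi$. The upper bound follows.

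For the lower bound, first take the path model with $r_t=0$, $g_0=q\theta$, and $g_t=\theta$ for $t\ge1$. Here $V^*=0$ and $T^n\theta(0)=g_0$, so the regret at $0$ is $q\theta$.

Next suppose that $\theta<a<a_\theta$. Take $r_t=(1-\gamma)a$ and $g_t=(1-q)a+q\theta+\eta$, where $\eta>0$ is so small that $g_t\le G$. By induction, $T^j\theta=a-\gamma^j(a-\theta)<g$ for $j\le n$. The rule therefore never stops and pays $a$. Its regret is at least $a-g_0=q(a-\theta)-\eta$. Let $\eta\downarrow0$ and $a\uparrow a_\theta$.
\end{proof}

Balancing the two errors gives a rule that no hitting rule can beat.

\begin{thm}\label{thm-hit}
Let $\theta^*=\min\{C/2,\ G/(2-q)\}$. On the class $\cM(G,C)$ of Assumption \ref{ass}, the following statements hold.
\begin{itemize}
\item[(a).] Every hitting rule $\tau$ has $\Reg(\tau)\ge q\theta^*$.
\item[(b).] $\Reg(\tau^{\theta^*})=q\theta^*$.
\end{itemize}
\end{thm}

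\begin{proof}
(a). Take the path model with $r_t=2(1-\gamma)\theta^*$ and $g_t=(2-q)\theta^*$, which lies in $\cM(G,C)$. If the rule stops at no state, it pays $2\theta^*$, which exceeds $g_0$ by $q\theta^*$. Otherwise it stops at some state $i$. Replace $r_t$ by $0$ for $t\ge i+n$. The view at $i$ is unchanged, so the rule started at $i$ still pays $(2-q)\theta^*$. Never stopping now costs $2(1-q)\theta^*$, which is less by $q\theta^*$.

(b). We have $a_{\theta^*}\le2\theta^*$, so Theorem \ref{thm-start} applies.
\end{proof}

\begin{rem}
Theorem \ref{thm-start} does not extend to decision processes with two actions, as an example of a standard type shows. In discrete time, let action $1$ leave the initial state for good and incur a single unit cost $n-1$ steps later. Let action $0$ keep the state at a cost $y<\gamma^{n-1}$ per step. All optimal values are at most $1$. After $n$ iterations from zero the greedy action is $0$, since one step of delay pushes the unit cost beyond the horizon. As $y\uparrow\gamma^{n-1}$, the loss of the greedy policy tends to $\gamma^n/(1-\gamma)$. The second case in the proof of Lemma \ref{lem-late}, together with the first, is where the structure of stopping is used.
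\end{rem}

\section{The optimal deterministic rule}

In this section and the next, $C=\infty$ and $G<\infty$. By scaling, the proofs may assume $G=1$. Define
$$
\rho=\rho(q)=\max_{m\ge1}\frac{q+q^2+\dots+q^m}{m+1}.
$$
By definition, the largest value of $q+\dots+q^m-m\rho$ over $m\ge0$ is $\rho$. Since $q^m$ decreases, this means that
\begin{equation}\label{rho}
\sum_{m\ge1}(q^m-\rho)^+=\rho.
\end{equation}
In particular, $\rho(q)=q/2$ for $q\le1/2$.

The optimal rule divides the jumps into blocks of length $n$ and grows less patient from one block to the next.

\begin{defn}
Put $\theta_k=G\rho/q^{k+1}$. The rule $\tau^\circ$ stops at the first $t=kn+j$, with $k\ge0$ and $0\le j<n$, at which $T^{n-j}\theta_k(X_t)=g(X_t)$.
\end{defn}

\begin{lem}\label{lem-block}
On $\cM(G,\infty)$ we have $\Reg(\tau^\circ)\le G\rho$.
\end{lem}

\begin{proof}
We use the chain in (\ref{Z}). For a stopping time $\sigma\le n$ and a bounded function $f$, put
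$$
J(\sigma,f)(i)=\E_i\Big[\sum_{t<\sigma}\gamma^tr(X_t)+\one_{\{\sigma<n\}}\gamma^\sigma g(X_\sigma)+\one_{\{\sigma=n\}}\,qf(X_n)\Big].
$$
By backward induction, $T^nf=\min_\sigma J(\sigma,f)$. The minimum is attained at the first $t<n$ with $T^{n-t}f(X_t)=g(X_t)$, or at $n$ if there is no such $t$. Let $\sigma_k$ and $\sigma^*$ be these minimizers for $f=\theta_k$ and $f=V^*$.

Let $W_k$ be the cost of the rule that uses $\theta_k,\theta_{k+1},\dots$ in its successive blocks. Then $W_0=V^{\tau^\circ}$ and $W_k=J(\sigma_k,W_{k+1})$. These rules continue only where $r<g\le1$. Hence the numbers $w_k=\sup W_k$ and $\phi_k=\sup(W_k-V^*)$ are bounded in $k$.

Since $J(\sigma_k,\theta_k)=T^n\theta_k\le1$, we have $w_k\le1+q(w_{k+1}-\theta_k)^+$. Writing $b_k=q^k(w_k-1)^+$, we obtain
$$
b_k\le(q^{k+1}w_{k+1}-\rho)^+\le b_{k+1}+(q^{k+1}-\rho)^+.
$$
As $b_k\to0$, summation and (\ref{rho}) yield
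\begin{equation}\label{late}
q^{k+1}(w_{k+1}-\theta_k)\le\sum_{m>k}(q^m-\rho)^+\le\rho.
\end{equation}

Next, $V^*=J(\sigma^*,V^*)$ and $J(\sigma_k,\theta_k)\le J(\sigma^*,\theta_k)$. Therefore
$$
W_k(i)-V^*(i)\le q\,\E_i\Big[\one_{\{\sigma_k=n\}}(W_{k+1}-\theta_k)(X_n)-\one_{\{\sigma^*=n\}}(V^*-\theta_k)(X_n)\Big].
$$
According to the values of the two indicators, the integrand is at most $0$, $\phi_{k+1}$, $w_{k+1}-\theta_k$ or $\theta_k$. By (\ref{late}) and $q^{k+1}\theta_k=\rho$, we get $q^k\phi_k\le\max\{q^{k+1}\phi_{k+1},\rho\}$. Since $q^k\phi_k\to0$, it follows that $\phi_0\le\rho$.
\end{proof}

\begin{thm}\label{thm-det}
Let $G<\infty$. On $\cM(G,\infty)$, every deterministic rule $\tau$ has $\Reg(\tau)\ge G\rho(q)$, and equality holds for $\tau^\circ$.
\end{thm}

\begin{proof}
Only the lower bound remains. Let $m$ be the largest integer with $q^m>\rho$; by (\ref{rho}), $m\ge1$. Take the path model with $g_t=1$ for all $t$, and with
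$$
r_t=\begin{cases}1-\rho/q^k,&t=kn,\ 0\le k<m;\\ 1,&t\ge mn;\\ 0,&\text{otherwise}.\end{cases}
$$
Put $A_k=\sum_{j<k}(q^j-\rho)$. By (\ref{rho}), $A_m+q^m=1+\rho$. Started at $0$, the rule stops at a nonrandom index $t\le\infty$.

If $t>(m-1)n$, the rule pays at least $A_m+q^m=1+\rho$, while stopping at once costs $1$.

If $t\le(m-1)n$, let $k=\lceil t/n\rceil$ and replace $r_s$ by $0$ for $s\ge(k+1)n$. The views at $0,\dots,t$ are unchanged. The rule therefore still stops at $t$, and pays $A_k+\gamma^t\ge A_k+q^k$. Never stopping now costs $A_{k+1}=A_k+q^k-\rho$.

In both cases the regret is at least $\rho$.
\end{proof}

\section{The equivalent martingale problem for randomized rules}

We now show that the minimax problem for randomized rules has the same value as a martingale problem that involves neither states nor look-ahead.

\begin{defn}
Let $(\cH_k)_{k\ge0}$ be a filtration in which each $\cH_k$ is generated by a countable partition. An adapted sequence $(x_k)$ with values in $[0,1]$ is called \emph{admissible} if
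$$
d_k:=x_k-q\,\E[x_{k+1}|\cH_k]\ge0,\qquad k\ge0.
$$
Put $A_k=\sum_{j<k}q^jd_j$ and
\begin{equation}\label{M}
M_k=A_k+q^kx_k=x_0+\sum_{j=1}^kq^j\big(x_j-\E[x_j|\cH_{j-1}]\big).
\end{equation}
This is a bounded martingale, with limit $M_\infty=A_\infty$. Define
$$
\Pi(q)=\sup\ \E\Big[M_0-\inf_{k\ge0}M_k\Big],
$$
where the supremum is over all such filtrations and admissible sequences.
\end{defn}

Thus $\Pi(q)$ is the largest expected fall of the martingale part of a supermartingale whose $k$-th term lies in $[0,q^k]$.

\begin{prop}\label{prop-Pi}
For $0<q<1$,
$$
\frac q4\le\Pi(q)\le\min\Big\{\frac q2,\ \frac{q}{(1+\sqrt{1-q})^2}\Big\}.
$$
Moreover, $\Pi(q)\to1/2$ as $q\uparrow1$.
\end{prop}

\begin{proof}
For the lower bound, take $x_0=q/2$, let $x_1$ be uniform on $\{0,1\}$, and let $x_k=0$ for $k\ge2$.

For the upper bounds we may condition on an atom of $\cH_0$. Then $z=\E x_1$, $A_1$ and $M_0=A_1+qz$ are constants. Write $I=\inf_kM_k$, so that $I\ge A_1\ge M_0-q$. Let $A_1\le\ell<M_0$, and let $\nu$ be the first $k\ge1$ with $M_k\le\ell$ or $A_{k+1}>\ell$. Then $A_\nu\le\ell$, and so $M_\nu\le\ell+q$. Once $A$ exceeds $\ell$, the martingale stays above $\ell$. Hence $M_\nu\le\ell$ on $\{I<\ell\}$, also when $\nu=\infty$. Optional stopping gives
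$$
\PP(I<\ell)\le1-(M_0-\ell)/q.
$$
Integration over $\ell$ yields $\E[M_0-I]\le q/2$.

Next put $\omega=\inf_{k\ge1}(M_k-A_1)/q\in[0,1]$. The shifted sequence $(x_{k+1})$ is admissible, so $\E\omega\ge z-\Pi$, where $\Pi=\Pi(q)$. Since $M_0-I=q(z-\omega)^+\le qz(1-\omega)$, we obtain $\E[M_0-I]\le qz(1-z+\Pi)$. Therefore
\begin{equation}\label{quad}
\Pi\le q(1+\Pi)^2/4.
\end{equation}
The two roots of the corresponding equation are $q/(1+\sqrt{1-q})^2$ and its reciprocal. As $\Pi<1$, the second upper bound follows.

Finally, let $(x_k)$ be the symmetric simple random walk on $\{0,1/N,\dots,1\}$ that starts at $1$, is absorbed at $0$, and stays at $1$ whenever it attempts to step above it. It is admissible for every $q$. Let $M$, $A$ and $I$ now be defined from this walk with $q=1$. By (\ref{M}) and Fatou's lemma,
$$
\liminf_{q\uparrow1}\Pi(q)\ge\E[1-I].
$$
The steps of $M$ have size at most $1/N$. The process $A$ increases only after a visit to $1$, and then by $1/(2N)$. For $0<\ell<1$, let $\nu$ be the first $k\ge0$ with $M_k\le\ell$ or $A_{k+1}>\ell$. It is almost surely finite because the walk is absorbed, and $M$ is bounded up to $\nu$. We always have $M_\nu\ge\ell-1/N$. If $M_\nu>\ell$, then $x_\nu=1$ and $M_\nu\ge1+\ell-1/N$. From $\E M_\nu=1$ we deduce that $\PP(I\le\ell)\ge\ell-1/N$. Hence $\E[1-I]\ge1/2-1/N$, and $N$ is arbitrary.
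\end{proof}

Each admissible sequence induces a random path model. This gives one half of the equivalence.

\begin{lem}\label{lem-lower}
On $\cM(1,\infty)$, every randomized rule $\tau$ has $\Reg(\tau)\ge\Pi(q)$.
\end{lem}

\begin{proof}
Replacing $x_k$ by $0$ for $k>m$ preserves admissibility and stops $M$ at $m$. By monotone convergence, it suffices to consider sequences that vanish after a fixed $m$. For such a sequence, take the path model with $(r_t,g_t)=(d_k,x_k)$ if $t=kn$, and $(r_t,g_t)=(0,1)$ if $n$ does not divide $t$. This random model takes countably many values. Starting from $0$, we have
$$
Z_{kn}=M_k,\qquad Z_t\ge M_{\lceil t/n\rceil}\quad(t\le\infty).
$$
In particular, $V^*(0)=\inf_kM_k$.

The views at $0,\dots,kn$ are $\cH_k$-measurable. Hence $\lceil\tau/n\rceil$ is a stopping time for $(\cH_k)$ enlarged by the independent coin tosses of the rule. Optional stopping gives $\E Z_\tau\ge\E M_0$. The average regret over these models is thus at least $\E[M_0-\inf_kM_k]$.
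\end{proof}

For the converse, we construct an admissible sequence from an arbitrary finite family of models. Let $\cR$ be the set of randomized rules that ignore the sojourn times and stop surely at any state with $r\ge1$.

\begin{lem}\label{lem-bayes}
Let a model in $\cM(1,\infty)$ and an initial state $X_0$ be drawn from a distribution with finite support. Then some $\tau\in\cR$ satisfies $\E[V^\tau(X_0)-V^*(X_0)]\le\Pi(q)$.
\end{lem}

\begin{proof}
Run the chain of (\ref{Z}) in the model drawn, with a trivial view at $\partial$. Write $r_t=r(X_t)$ and $g_t=g(X_t)$. Let $\cF_t$ be generated by the model and $X_0,\dots,X_t$. For $kn\le t<(k+1)n$, put
\begin{align*}
\cG_t&=\sigma\big(X_0,\dots,X_t,\ \cB(X_0),\cB(X_n),\dots,\cB(X_{kn})\big),\\
\cH_k&=\cG_{kn}\vee\sigma\big(X_{kn+1},\dots,X_{(k+1)n}\big).
\end{align*}
These $\sigma$-algebras are generated by countable partitions. They satisfy $\cG_t\subset\cF_t$ and $\cG_t\subset\cH_k\subset\cG_{(k+1)n}$, and $r_t,g_t$ are $\cG_t$-measurable. The view $\cB(X_{kn})$ determines all transition probabilities used in block $k$. Consequently, for every bounded $\cH_k$-measurable $\xi$,
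\begin{equation}\label{same}
\E[\xi|\cF_t]=\E[\xi|\cG_t],\qquad kn\le t<(k+1)n.
\end{equation}

\emph{Step 1: the rule.} By contraction, there is a $(\cG_t)$-adapted sequence $(v_t)$ in $[0,1]$ with
$$
v_t=\min\{g_t,\ r_t+\gamma\E[v_{t+1}|\cG_t]\}.
$$
Let $\tau$ stop at the first $t$ with $v_t=g_t$, and also at any history of views that has probability zero. Then $\tau\in\cR$. The process $\sum_{s<t}\gamma^sr_s+\gamma^tv_t$, stopped at $\tau$, is a bounded martingale with limit $Z_\tau$. Thus $\E V^\tau(X_0)=\E v_0$.

\emph{Step 2: a martingale below the cost.} Put $L_0=1$ and
$$
L_{t+1}=L_t\,\frac{v_t}{r_t+\gamma\E[v_{t+1}|\cG_t]},\qquad U_t=\gamma^tL_tv_t,
$$
with $0/0=1$. Then $0\le L_t\le1$ and $\E[U_{t+1}|\cG_t]=U_t-\gamma^tL_{t+1}r_t$. So $U$ is a supermartingale, and
$$
Y_t=\sum_{s<t}\gamma^sL_{s+1}r_s+U_t
$$
satisfies $Y_t\le Z_t$ for all $t\le\infty$. Its increments $Y_{t+1}-Y_t=U_{t+1}-\E[U_{t+1}|\cG_t]$ are bounded by $\gamma^{t+1}$ in absolute value. Let $\sigma$ be the optimal hitting time in the model drawn. It is an $(\cF_t)$-stopping time, and
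$$
\E V^*(X_0)=\E Z_\sigma\ge\E Y_\sigma=\E v_0+\sum_{t\ge0}\E\big[\one_{\{\sigma>t\}}(Y_{t+1}-Y_t)\big].
$$

Define $a_k=U_{kn}/q^k$ and $b_k=\E[a_{k+1}|\cH_k]$, both in $[0,1]$. If $n$ does not divide $t+1$, the $t$-th term of the sum vanishes by (\ref{same}). If $t+1=kn$, then
$$
Y_{t+1}-Y_t=q^k(a_k-b_{k-1})+q^k\big(b_{k-1}-\E[b_{k-1}|\cG_t]\big),
$$
and the second summand contributes nothing, again by (\ref{same}). Hence
\begin{equation}\label{news}
\E V^*(X_0)\ge\E v_0+\sum_{k\ge1}q^k\,\E\big[\one_{\{\sigma\ge kn\}}(a_k-b_{k-1})\big].
\end{equation}

\emph{Step 3: the admissible sequence.} Let $\bar b_k=\E[b_k|\cG_{kn}]$. Since $U$ is a supermartingale, $q\bar b_k\le a_k\le1$. Define the $\cH_k$-measurable variable
$$
x_k=qb_k+\frac{a_k-q\bar b_k}{1-q\bar b_k}\,(1-qb_k).
$$
The fraction lies in $[0,1]$ and is $\cG_{kn}$-measurable. It follows that
$$
qb_k\le x_k\le1,\qquad\E[x_k|\cG_{kn}]=a_k,\qquad\E[x_{k+1}|\cH_k]=b_k.
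$$
Thus $(x_k)$ is admissible for $(\cH_k)$, and its martingale has increments $M_k-M_{k-1}=q^k(x_k-b_{k-1})$.

The event $\{\sigma\ge kn\}$ belongs to $\cF_{kn}$, and (\ref{same}) gives $\E[x_k|\cF_{kn}]=a_k$. We may therefore replace $a_k$ by $x_k$ in (\ref{news}), which becomes
$$
\E V^*(X_0)\ge\E v_0+\E\big[M_{\lfloor\sigma/n\rfloor}-M_0\big]\ge\E v_0-\Pi(q).
$$
Together with Step 1, this proves the lemma.
\end{proof}

It remains to find one rule that works for all models. We use the following case of Fan's minimax theorem \cite{F53}. Let $\Phi$ be a convex family of continuous affine functions on a compact convex subset of a Hausdorff locally convex space. If each member of $\Phi$ has minimum at most $a$, then there is a point at which all members are at most $a$.

\begin{thm}\label{thm-rand}
Let $G<\infty$. On $\cM(G,\infty)$, the minimum of $\Reg(\tau)$ over all randomized rules is attained and equals $G\Pi(q)$.
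\end{thm}

\begin{proof}
Take $G=1$. The lower bound is Lemma \ref{lem-lower}.

Describe a rule in $\cR$ by the probability $s(h)$ that it has not stopped at or before the end of the finite sequence of views $h$. Let $h^-$ be $h$ without its last term, and put $s(\varnothing)=1$. The constraints are $0\le s(h)\le s(h^-)$, together with $s(h)=0$ whenever the last state has $r\ge1$. Every such function $s$ defines a rule, which stops with probability $1-s(h)/s(h^-)$. Thus $\cR$ is identified with a compact convex subset of a product of unit intervals.

In a fixed model, the cost from $i_0$ is
$$
\sum_{t\ge0}\ \sum_{i_1,\dots,i_t}K(i_0,i_1)\cdots K(i_{t-1},i_t)\Big[\big(s(h^-)-s(h)\big)g(i_t)+s(h)r(i_t)\Big],
$$
where $h=(\cB(i_0),\dots,\cB(i_t))$. The bracket lies in $[0,1]$ and the weights sum to at most $1/(1-\gamma)$. The series converges uniformly, so the cost is continuous and affine in $s$.

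Let $\Phi$ consist of the expected regrets under all finitely supported distributions of the model and the initial state. By Lemma \ref{lem-bayes}, each of them has minimum at most $\Pi(q)$. The minimax theorem gives a single rule with $\Reg(\tau)\le\Pi(q)$.
\end{proof}

Letting $G\to\infty$ shows that every rule has infinite worst-case regret when neither $c$ nor $g$ is subject to a bound. The requirement $\bar V<\infty$ in Assumption \ref{ass} therefore cannot be dropped.

\section{An application to a maintenance system}

We first express the results as numbers of iterations. For $x>1$, write $n(x)=\lceil\log x/\log(1/\gamma)\rceil$.

\begin{cor}\label{cor}
Let $G<\infty$ and $0<\varepsilon<G/4$. The least look-ahead $n$ with which a regret of at most $\varepsilon$ can be guaranteed on $\cM(G,\infty)$ is
\begin{itemize}
\item[(a).] $n\big((G+\varepsilon)/\varepsilon\big)$ for the rule $\tau^0$ of \cite{CGL21};
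\item[(b).] $n\big((G+\varepsilon)/(2\varepsilon)\big)$ for hitting rules;
\item[(c).] $n\big(G/(2\varepsilon)\big)$ for deterministic rules;
\item[(d).] between $n\big(G/(4\varepsilon)\big)$ and $n\big((G+\varepsilon)^2/(4G\varepsilon)\big)$ for randomized rules.
\end{itemize}
\end{cor}

\begin{proof}
Parts (a) and (b) restate Theorems \ref{thm-start} and \ref{thm-hit}. Part (c) follows from Theorem \ref{thm-det}, since $\rho(q)\ge q/2$ with equality for $q\le1/2$. For (d), use Theorem \ref{thm-rand}, the bound $\Pi(q)\ge q/4$, and (\ref{quad}), noting that $4x/(1+x)^2$ increases on $[0,1]$.
\end{proof}

\begin{exm}
The maintenance system of \cite[Section 5]{CGL21} has three states, with exponential sojourn times of rates $(0.1,2,1)$. Its cost rates are $(5,30,80)$, its terminal costs are $(300,350,400)$, and $\beta=0.05$. Hence $\kappa=(2/3,\,40/41,\,20/21)$, and we may take $\gamma=40/41$, $G=400$ and $C=1600$.

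The table lists the look-ahead needed for a regret of at most $\varepsilon$. The first row uses (\ref{old}) with this $\gamma$. The other rows come from Corollary \ref{cor} and do not use $C$. All entries are worst-case counts over a class of models, and this particular system may need fewer iterations.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\varepsilon=4$ & $\varepsilon=10^{-8}$\\
\hline
rule $\tau^0$, according to (\ref{old}) & 403 & 1205\\
rule $\tau^0$, exact count & 187 & 989\\
best hitting rule & 159 & 961\\
best deterministic rule & 159 & 961\\
best randomized rule & 131 or 132 & 933\\
\hline
\end{tabular}
\end{center}
At both accuracies, 216 of the iterations required by (\ref{old}) can be omitted without changing the rule. Starting from $\theta^*$ instead of $0$ saves another 28, and randomization saves 27 or 28 more. No look-ahead rule can save any more on $\cM(400,\infty)$.
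\end{exm}

\end{document}
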